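# How much can hierarchical mixture hazards borrow, and from how few patients?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchically dependent mixture hazards let a group of patients borrow information from other groups. We determine how much can be borrowed and how many external patients this takes. We consider the Dykstra–Laud kernel, a finite follow-up, and homogeneous completely random measures with finite mean and stable-like small jumps, such as generalized gamma measures. Their indices are $\sigma_0\in(0,1)$ at the root and $\sigma\in(0,1)$ in the groups. Hyperparameters are fixed, and the criterion is the Kullback–Leibler prediction risk averaged over the prior. For a group of size $n$ we find the exact first-order risk. Knowing the root, which is the most that external data can provide, is equivalent to multiplying $n$ by a constant $\Lambda(\sigma,\sigma_0)\in(1,\infty)$. A polynomially smaller external sample achieves the same gain. With $\theta=\sigma(1+\sigma_0)/(2+\sigma\sigma_0)<2/3$, no nonadaptive allocation of $o(n^\theta)$ external patients yields a first-order gain, whereas any number of larger order, suitably allocated, yields all of it. The same number of patients recruited in the target group can therefore be worth far less than if recruited elsewhere.

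**Keywords:** Bayesian nonparametrics, borrowing of information, completely random measures, effective sample size, hazard rate mixtures, meta-analysis.

**AMS Classification:** 62F15; 62N02; 60G57.

## 1 Introduction

Hierarchical priors are used in multi-centre studies so that inference for each centre benefits from the others. For survival data, Camerlenghi, Lijoi and Prünster [4] proposed the hazard rates

$$\tilde h_\ell(t)=\int k(t;y)\,\tilde\mu_\ell(\mathrm dy),\qquad \ell=1,\dots,d,\tag{1}$$

where the $\tilde\mu_\ell$ are conditionally independent completely random measures (CRMs) whose common base measure, the root $\tilde\mu_0$, is itself a CRM. Suppose that the model is correct, that centre 1 has $n$ patients, and that we only want to predict lifetimes in that centre. If a few more patients can be recruited, where should they come from?

One expects the answer to be centre 1. We show that for the generalized gamma hierarchy with the Dykstra–Laud kernel, with fixed hyperparameters and large $n$, it is better to recruit them elsewhere. Fewer than $n^{2/3}$ patients, spread over other centres, reduce the Bayes risk as much as $(\Lambda-1)n$ further patients of centre 1, for a constant $\Lambda>1$. We identify the exact order of the external sample at which this happens, and we prove that no larger external sample does better to first order.

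The reason lies in the small atoms. A jump of small size $x$ in $\tilde h_1$ typically descends from a root atom of the much larger size $x^\sigma$. About one centre in $x^{-\sigma}$ then has a jump of order one at the same time point, and comparatively few patients of that centre suffice to locate it.

Mixture hazards go back to [10, 16] and were extended to general CRMs in [13]. A dependent version preceding (1) is in [15]. Their consistency is studied in [8, 4, 9], and the distribution theory of hierarchical CRMs is developed further in [6]. The closest earlier work is by Nguyen [18]. For hierarchical Dirichlet mixtures with a finitely supported true base measure, he shows that enough external data improve the upper bound on the contraction rate of a group. Further rates for such mixtures are in [5]. Those results are upper bounds at fixed true distributions. By averaging over the prior we obtain exact asymptotics and matching necessary and sufficient sample sizes, for a root with infinitely many atoms. Borrowing has also been quantified through posterior correlations [7], and in parametric hierarchies through integrated risks [11] and effective sample sizes [17]. Our proofs use the classical link between prediction risk and mutual information [12], applied to hierarchical models in [3], and a one-sided variant of the code for Lévy processes of Aurzada and Dereich [2].

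Section 2 introduces the model and the risk. Section 3 determines the largest possible gain and Section 4 the external sample that it requires. Section 5 specializes the results. All proofs are in the Supplementary material.

## 2 Hierarchical hazards and prediction risk

Let $\tilde\mu_0$ be a CRM on $(0,\infty)$ with Lévy intensity $\rho_0(s)\,\mathrm ds\,\mathrm dy$. Given $\tilde\mu_0$, let $\tilde\mu_1,\tilde\mu_2,\dots$ be independent CRMs with intensity $\rho(s)\,\mathrm ds\,\tilde\mu_0(\mathrm dy)$. With the Dykstra–Laud kernel $k(t;y)=\mathbb 1\{y\le t\}$, model (1) can be represented as

$$h_\ell(t)=\xi_\ell(\tau(t)),\qquad \tau(t)=\tilde\mu_0(0,t].$$

Here $\tau,\xi_1,\xi_2,\dots$ are independent driftless subordinators. The Laplace exponent of $\tau$ is $\psi_0(u)=\int(1-e^{-us})\rho_0(s)\,\mathrm ds$, and that of each $\xi_\ell$ is the analogous function $\psi$. Throughout, we assume that $\rho$ and $\rho_0$ have finite first moments and that

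$$\psi(u)\sim b\,u^\sigma,\qquad \psi_0(u)\sim b_0\,u^{\sigma_0}\qquad(u\to\infty)\tag{2}$$

for some $b,b_0>0$ and $\sigma,\sigma_0\in(0,1)$. We set

$$\gamma=\sigma\sigma_0,\qquad B=b_0b^{\sigma_0},\qquad \kappa=\frac{\gamma}{2+\gamma},\qquad\theta=\frac{\sigma+\gamma}{2+\gamma}.$$

Given the hazards, lifetimes are independent. They are censored at a fixed time $T<\infty$, so only the restrictions of the measures to $(0,T]$ matter.

**Example 1.** (Hierarchical generalized gamma model.) The specification in [4, Sections 6–7], with base measure uniform on $[0,T]$ and fixed $\alpha$ and $c_0$, corresponds to

$$\psi(u)=\frac{(1+\alpha u)^\sigma-1}{\sigma},\qquad\psi_0(u)=\frac{c_0}{T}\,\frac{(1+u)^{\sigma_0}-1}{\sigma_0}.$$

It satisfies our assumptions.

Group 1 is the target. Write $h=h_1$ and $S(t)=\exp(-\int_0^th)$, and let $P_h$ be the law of one censored lifetime with hazard $h$. An *external design* is a deterministic vector $\boldsymbol m=(m_2,\dots,m_d)$ of sample sizes, with total $N=\sum_\ell m_\ell$. Both $d$ and $\boldsymbol m$ may depend on $n$.

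**Definition 1.** Let $\hat P$ be the predictive distribution of a new observation from group 1, given $n$ observations from that group and side information $\mathcal E$. The *prediction risk* is

$$R_n(\mathcal E)=\mathbb E\,\mathrm{KL}(P_h\,\|\,\hat P),$$

where the expectation is over the prior and the data. We write $R_n$ when there is no side information, $R_n(\boldsymbol m)$ when $\mathcal E$ consists of the external samples, and $R_n^\circ$ when $\mathcal E=\tau$.

The predictive distribution minimizes this risk among all rules that use the same information. Since the groups are independent given the root,

$$R_n^\circ\le R_n(\boldsymbol m)\le R_n\qquad\text{for every design }\boldsymbol m.\tag{3}$$

## 3 The maximal gain

The two ends of (3) are governed by a Gaussian experiment. Let $V$ and $\Xi$ be independent stable subordinators with exponents $u^{\sigma_0}$ and $u^\sigma$, so that $Z=\Xi\circ V$ has exponent $u^\gamma$. With $W$ an independent Brownian motion, observe

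$$O(s)=\int_0^sZ(r)\,\mathrm dr+W(s),\qquad0\le s\le L.$$

Denoting mutual information by $I$, put $G(L)=I(Z;O)$ and $G^\circ(L)=I(Z;O\mid V)$.

**Proposition 1.** *As $L\to\infty$, the ratios $G(L)/L$ and $G^\circ(L)/L$ converge to their suprema $g$ and $g^\circ$, and $0<g^\circ<g<\infty$.*

**Theorem 1.** *Under the assumptions of Section 2, the constant $c_*=B^{1-\kappa}\,\mathbb E\int_0^T\{S(t)/h(t)\}^\kappa\,\mathrm dt$ is finite, and*

$$R_n\sim\kappa\,g\,c_*\,n^{\kappa-1},\qquad R_n^\circ\sim\kappa\,g^\circ c_*\,n^{\kappa-1}.$$

*Consequently $R_n^\circ\sim R_{\lfloor\Lambda n\rfloor}$, where $\Lambda=(g/g^\circ)^{1+\gamma/2}\in(1,\infty)$.*

By (3), external data never improve the rate $n^{-2/(2+\gamma)}$. At best they multiply the sample size by $\Lambda$. This factor depends only on $(\sigma,\sigma_0)$. In Example 1 it is unaffected by $\alpha$, $c_0$ and $T$. We have no closed form for it, but the next result shows that it can be substantial.

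**Proposition 2.** *If $\gamma\to0$ while $\sigma$ and $\sigma_0$ stay bounded away from 1, then $\gamma g\to3$ and $\gamma g^\circ\to1$. Hence $\Lambda\to3$.*

In this limit, learning the location of a jump takes twice as much information as learning its size, and the root supplies only the location.

## 4 The external sample required

We now give conditions under which a design reaches either end of (3).

**Theorem 2.** *Under the assumptions of Section 2, let $n\to\infty$.*

(i) *If*
$$\sum_{\ell=2}^d\min\Big\{\frac{m_\ell}{n^\theta},\Big(\frac{m_\ell}n\Big)^{\sigma/2}\Big\}\to0,$$
*then $R_n(\boldsymbol m)\sim R_n$.*

(ii) *If $\min_\ell m_\ell/n^\kappa\to\infty$ and*
$$\sum_{\ell=2}^d\min\Big\{1,\Big(\frac{m_\ell}n\Big)^{\sigma/2}\Big\}\to\infty,$$
*then $R_n(\boldsymbol m)\sim R_n^\circ$.*

Thus, for groups with $n^\kappa\ll m_\ell\le n$, the quantity to compare with $n$ is $(\sum_\ell m_\ell^{\sigma/2})^{2/\sigma}$, which can be far larger than the total $N$. Optimizing the allocation gives the following threshold.

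**Corollary 1.** *If $N=o(n^\theta)$, then $R_n(\boldsymbol m)\sim R_n$ for every sequence of designs with total $N$. If $N/n^\theta\to\infty$, there are designs with total at most $N$ for which $R_n(\boldsymbol m)\sim R_{\lfloor\Lambda n\rfloor}$. If moreover $N=o(n)$, these designs satisfy*

$$\frac{R_n(\boldsymbol m)}{R_{n+N}}\longrightarrow\frac{g^\circ}{g}<1.$$

The last display compares two uses of the same $N$ patients, and it answers the question of the Introduction.

**Remark 1.** The number of centres matters. By Theorem 2(i), $o(n)$ patients from a bounded number of other centres give no first-order gain.

**Remark 2.** Theorem 2 does not classify every design. It leaves open the critical orders, and groups of size $O(n^\kappa)$ whose total exceeds the threshold. The hierarchical gamma model, whose indices are zero, does not satisfy (2).

## 5 Illustrations

The table lists the orders given by Theorem 1 and Corollary 1. The full gain is attained once the last two columns are multiplied by a factor that diverges arbitrarily slowly. The first row has the indices used in [4].

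| $\sigma=\sigma_0$ | Risk | Threshold for $N$ | External centres | Patients per centre |
|---|---|---|---|---|
| $1/4$ | $n^{-32/33}$ | $n^{5/33}$ | $n^{4/33}$ | $n^{1/33}$ |
| $1/2$ | $n^{-8/9}$ | $n^{1/3}$ | $n^{2/9}$ | $n^{1/9}$ |
| $3/4$ | $n^{-32/41}$ | $n^{21/41}$ | $n^{12/41}$ | $n^{9/41}$ |

The limits arise from averaging over about $n^\kappa$ detectable jumps. They may be approached slowly when $\kappa$ is small, and the table is not a finite-sample recommendation.

## A Supplementary material

### A.1 Preliminaries

Constants $C$ and $c$ may change from line to line and do not depend on $n$ or on the design. Entropy is denoted by $H$. We use the chain rule, data processing, the Donsker–Varadhan inequality and lower semicontinuity of mutual information under weak convergence; see [19].

Suppose that data $D$ have law $P$ given a parameter $h$ and a variable $F$. Then

$$I(D;h\mid F)=\min_Q\mathbb E\,\mathrm{KL}(P\,\|\,Q_F),\tag{4}$$

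where the minimum is over laws depending on $F$. In particular, enlarging $F$ cannot increase this information, as long as the conditional law of $D$ remains $P$. In the other direction, for any countably valued $U$,

$$I(D;h\mid F)\le H(U\mid F)+I(D;h\mid F,U).\tag{5}$$

For a nonnegative integer variable, $H(U)\le1+2\,\mathbb E\log(1+U)$. For $y$ patients followed over an interval under hazards $f\le f'$,

$$\mathrm{KL}(P_f^y\,\|\,P_{f'}^y)\le y\int\Big(f'-f-f\log\frac{f'}f\Big)\le y\int\min\Big\{f'-f,\frac{(f'-f)^2}f\Big\}.\tag{6}$$

A subordinator $\zeta$ with exponent $\phi$ and Lévy measure $\nu$ satisfies

$$\nu(x,\infty)\le2\phi(1/x),\qquad\mathbb P(\zeta(t)>x)\le2t\phi(1/x).\tag{7}$$

Our assumptions give $\psi(u)\le Cu^\sigma$ and $\psi_0(u)\le Cu^{\sigma_0}$ for all $u\ge0$. The process $h$ is a subordinator with exponent $\Psi=\psi_0\circ\psi$, and $\Psi(u)\sim Bu^\gamma$. Hence, for $p>0$ and $t\le T$,

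$$\mathbb E\,h(t)^{-p}=\frac1{\Gamma(p)}\int_0^\infty u^{p-1}e^{-t\Psi(u)}\,\mathrm du\le C_p\,t^{-p/\gamma}.\tag{8}$$

Since $\kappa<\gamma$, this shows that $c_*<\infty$.

The next lemma follows [2] in locating larger jumps more precisely. We need the approximation to lie above the path, so that (6) applies.

**Lemma 1.** *Let $\zeta$ be a driftless subordinator with exponent at most $Ku^\alpha$, where $\alpha\in(0,1)$, and let $K\delta\varepsilon^{-\alpha}\le C_0$. For each integer $k\ge1$ there is a step function $\zeta'\ge\zeta$ on $(0,k\delta]$, determined by $\zeta$, that takes values in a countable family carrying weights $\pi$ with $\sum\pi\le1$. Both*

$$\log\frac1{\pi(\zeta')}\qquad\text{and}\qquad\frac1{\delta\varepsilon^2}\int_0^{k\delta}(\zeta'-\zeta)^2$$

*have $L^2(\mathbb P)$ norm at most $Ck$, with $C=C(\alpha,C_0)$. In particular, $H(\zeta')\le Ck$.*

*Proof.* Call a jump large if it exceeds $\varepsilon$. In the cell $((j-1)\delta,j\delta]$, let $K_j$ be the number of large jumps and $\varepsilon\Delta_j$ the sum of the others. Put

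$$U_j=1+\Delta_j+K_j,\qquad l_j=\lceil\zeta((j-1)\delta)/\varepsilon+\Delta_j\rceil.$$

For a large jump of size $x$ at time $s$, let $p=\lceil x/\varepsilon\rceil\ge2$. Divide the cell into $p^2$ equal parts and let $s'$ be the left endpoint of the part containing $s$. On the cell define

$$\zeta'(t)=\varepsilon l_j+\varepsilon\sum p\,\mathbb 1\{t\ge s'\},$$

summing over its large jumps. Then $0\le\zeta'-\zeta\le\varepsilon U_j+\varepsilon\sum p\,\mathbb 1_{[s',s)}$. By Minkowski's inequality, the integral of $(\zeta'-\zeta)^2$ over the cell is at most $4\delta\varepsilon^2U_j^2$.

Let $e_1=l_1$ and $e_j=l_j-l_{j-1}-\sum p$, where this sum is over cell $j-1$. Then $|e_j|\le1+\Delta_j+K_{j-1}$, with $K_0=0$. The function $\zeta'$ is determined by the $K_j$, the $e_j$ and the pairs $(p,s')$, and we identify it with this list. Give these items the weights $2^{-K_j-1}$, $2^{-|e_j|}/3$ and $c\,p^{-3}(\log p)^{-2}$, where $c$ is a normalizing constant, and let $\pi$ be the product. Then

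$$\log\frac1{\pi(\zeta')}\le C\sum_jU_j+\sum_{\text{large jumps}}(3\log p+2\log\log p),\tag{9}$$

with an absolute constant $C$. By (7), $\delta\nu(\varepsilon x,\infty)\le2C_0x^{-\alpha}$ for all $x>0$. Thus $U_j-1$ and the contribution of one cell to the last sum are Poisson integrals whose cumulants of every order are bounded. The claim follows by summing over the cells. □

Let $\mathcal N_t$ be the history of the $n$ target patients up to time $t$. Side information $\mathcal E$ is always independent of $(\xi_1,\mathcal N_T)$ given $\tau$. Put $I_n(\mathcal E)=I(\mathcal N_T;h\mid\mathcal E)$, and write $I_n$ when $\mathcal E$ is absent.

**Lemma 2.** *For $0<a\le T$ and $n\ge2$, we have $I(\mathcal N_a;h\mid\mathcal E)\le I(\mathcal N_a;h)\le C(\log^2n+n^\kappa\sqrt a)$.*

*Proof.* The first inequality follows from (4). Halve $a$ until reaching a value $s_0\le1/n$. This splits $(0,a]$ into $(0,s_0]$ and $O(\log n)$ intervals $(s,2s]$. We use the chain rule in time and apply (4)–(6) on each interval.

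On $(0,s_0]$, the constant majorant $\lceil h(s_0)\rceil$ gives a bounded contribution. On $(s,2s]$, apply Lemma 1 to $\zeta=h(s+\cdot)-h(s)$ with

$$\varepsilon^{2+\gamma}=s^{1/\gamma}/n,\qquad\delta=\varepsilon^\gamma,\qquad k=\lceil s/\delta\rceil.$$

The majorant $\varepsilon\lceil h(s)/\varepsilon\rceil+\zeta'$ has entropy at most $C(k+\log n)$. Since $\zeta$ is independent of $h(s)$, (6) and (8) bound its expected divergence by $Cns^{-1/\gamma}k\delta\varepsilon^2=Ck$. Finally,

$$k\le1+n^\kappa s^{1-1/(2+\gamma)}\le1+Cn^\kappa\sqrt s.$$

Summing over the intervals completes the proof. □

### A.2 Proofs of Section 3

#### A.2.1 Proof of Proposition 1

Split $[0,L+L']$ at $L$ by the chain rule, and condition the second term further on $Z|_{[0,L]}$. By (4) and the independence of increments, both $G$ and $G^\circ$ are superadditive. They are nonnegative, so the ratios converge to their suprema.

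Lemma 1 with $\varepsilon=\delta=1$, together with (4) and (5), gives

$$G(k)\le H(Z')+\tfrac12\,\mathbb E\int_0^k(Z'-Z)^2\le Ck.\tag{10}$$

Hence $g<\infty$. Also $g^\circ\ge G^\circ(1)>0$, because $\int_0^1Z$ is nondegenerate given $V$.

It remains to separate the two constants. We have $G(k)-G^\circ(k)=I(V;O)$. Let $V^{(j)}$ be the increment process of $V$ on $(j-1,j]$, and let $D_j=O(j)-2O(j-\frac12)+O(j-1)$. The level $Z(j-1)$ cancels in $D_j$, so the pairs $(V^{(j)},D_j)$ are i.i.d. Therefore $I(V;O)\ge k\,I(V^{(1)};D_1)$. The last information is positive, since

$$\mathbb E[e^{-D_1}\mid V]=\exp\Big\{\frac12-\int_0^1\min(s,1-s)^\sigma\,\mathrm dV(s)\Big\}$$

is not constant. □

#### A.2.2 Proof of Theorem 1

Define the scales

$$\varepsilon=(B/n)^{1/(2+\gamma)},\qquad\delta=\varepsilon^\gamma/B,\qquad J=\varepsilon^\sigma/b.\tag{11}$$

Then $n\varepsilon^2\delta=1$ and $\delta^{-1}=B^{1-\kappa}n^\kappa$. By (2), $\tau(\delta\,\cdot)/J$ and $\xi_1(J\,\cdot)/\varepsilon$ converge in law to $V$ and $\Xi$. Below, $L$ is an integer, and convergence of nondecreasing paths on $[0,L]$ means convergence at all rational points. This implies bounded convergence almost everywhere.

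**Lemma 3.** *Let $\lambda_n\to\lambda>0$ and $y_n/(n\lambda_n)\to q>0$. Let $z_n\to z$ and $z_n'\to z'$ be nonnegative functions converging boundedly and almost everywhere on $[0,L]$. Let $P_{n,z}$ be the law of $y_n$ lifetimes followed for a period $L\delta$, with hazard $\lambda_n+\varepsilon z(s)$ at time $s\delta$. Define*

$$O_n(s)=\frac{\text{deaths by time }s\delta-\lambda_n\times\text{exposure by time }s\delta}{(y_n\lambda_n\delta)^{1/2}}.$$

*Under $P_{n,z_n}$, jointly for finitely many sequences $z_n'$,*

$$O_n\Rightarrow\sqrt q\int_0^\cdot z+W,\qquad\log\frac{\mathrm dP_{n,z_n'}}{\mathrm dP_{n,z_n}}\Rightarrow\sqrt q\int(z'-z)\,\mathrm dW-\frac q2\int(z'-z)^2.$$

*Proof.* Let $W_n$ be the compensated death count divided by $(y_n\lambda_n\delta)^{1/2}$. Its jumps tend to zero because $n\delta\to\infty$. Its predictable variation tends to $s$, because $\delta\to0$ and so the fraction at risk tends to one. Using $y_n\varepsilon^2\delta/\lambda_n\to q$ and a second-order expansion of the logarithm, both statistics equal the stated limits with $W_n$ in place of $W$, up to $o_P(1)$. The martingale central limit theorem [1, Section II.5] concludes the proof. □

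By Skorokhod representation, the lemma also applies to random inputs that converge in law. By self-similarity, multiplying the drift of $O$ by $\sqrt q$ changes $G(L)$ and $G^\circ(L)$ into $G(Lq^\kappa)$ and $G^\circ(Lq^\kappa)$.

Say that $\mathcal E_n$ *resolves the root* if, whenever $t_n\to t\in(0,T)$ and $s>0$, there are $\mathcal E_n$-measurable $\hat v_n\ge0$ with

$$\hat v_n-\tilde\mu_0(t_n,t_n+s\delta]/J\to0\quad\text{in probability}.\tag{12}$$

The choice $\mathcal E_n=\tau$ has this property.

**Proposition 3.** *Along any sequence of sample sizes tending to infinity, $I_n\sim g\,c_*n^\kappa$. If $\mathcal E_n$ resolves the root, then $I_n(\mathcal E_n)\sim g^\circ c_*n^\kappa$.*

*Proof.* We prove the second assertion and indicate at the end the changes for the first.

Fix $a\in(0,T)$ and $L$, and form blocks with endpoints $t_j=a+jL\delta$. For $t\in(a,T)$, let $j=j_n(t)$ be the index with $t\in(t_j,t_{j+1}]$, and let $y_n$ be the number at risk at $t_j$. Set

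$$V_n(s)=\frac{\tau(t_j+s\delta)-\tau(t_j)}J,\qquad Z_n(s)=\frac{h(t_j+s\delta)-h(t_j)}\varepsilon.$$

The pair $(V_n,Z_n)$ is independent of $(y_n,h(t_j))$ and converges in law to $(V,Z)$. Moreover $h(t_j)\to h(t)>0$ and $y_n/\{nh(t_j)\}\to q=q(t):=S(t)/h(t)$ in probability.

*Lower bound.* By (4), $I_n(\mathcal E_n)\ge I_n(\tau)$. By the chain rule and (4), $I_n(\tau)$ is at least the sum, over blocks contained in $(a,T]$, of

$$i_j=I(\mathcal N_{t_{j+1}};h\mid\mathcal N_{t_j},\tau,h|_{[0,t_j]}).$$

Under this conditioning, the block experiment depends only on $(y_n,h(t_j),V_n)$. Take a Skorokhod representation in which $(y_n/n,h(t_j),V_n)$ converges almost surely. Given these variables, Lemma 3 shows that $(Z_n,O_n)$ converges in law to $Z=\Xi\circ V$ and its Gaussian observation with drift $\sqrt q\,Z$. Data processing, lower semicontinuity and Fatou's lemma give

$$\liminf_n i_{j_n(t)}\ge\mathbb E\,G^\circ(Lq^\kappa).$$

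Applying Fatou's lemma in $t$,

$$\liminf_n\delta\,I_n(\mathcal E_n)\ge\int_a^T\mathbb E\,\frac{G^\circ(Lq(t)^\kappa)}L\,\mathrm dt.$$

As $L\to\infty$ and $a\to0$, the right side tends to $g^\circ\int_0^T\mathbb E\,q(t)^\kappa\,\mathrm dt$.

*Upper bound, step 1: separating the blocks.* Extend the follow-up to the end of the last block, which can only increase the information. Let $U$ be an independent uniform variable on $[0,1)$. Using the standard device of dithered quantization, put

$$l_j=\lfloor h(t_j)/\varepsilon+U\rfloor,\qquad\lambda_j=\varepsilon(l_j-U).$$

Then $\vartheta_j=\{h(t_j)-\lambda_j\}/\varepsilon$ is uniform on $[0,1)$ and independent of all the variables of the model. On block $j$ the hazard is $\lambda_j+\varepsilon(\vartheta_j+Z_n)$.

We have $0\le l_{j+1}-l_j\le1+Z_n(L)$, and (7) gives $\mathbb P(Z_n(L)>x)\le CLx^{-\gamma}$. Each increment $l_{j+1}-l_j$ thus has entropy at most $C\log(2L)$, while $H(l_0)\le C\log n$. By (5) and Lemma 2, for large $n$,

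$$I_n(\mathcal E_n)\le C\Big(\log^2n+n^\kappa\sqrt a+\frac{\log(2L)}{L\delta}\Big)+\sum_ju_j,\tag{13}$$

where $u_j=I(\mathcal N_{t_{j+1}};h\mid\mathcal N_{t_j},\mathcal E_n,U,(l_i)_i)$.

*Step 2: a predictor for one block.* We bound $u_j$ by taking $Q=(Q'+Q'')/2$ in (4).

Apply Lemma 1 to $\zeta=h(t_j+\cdot)-h(t_j)$ with $k=L$. Let $Q'$ be the $\pi$-mixture of the laws with hazards $\lambda_j+\varepsilon+\zeta'$, with $\pi$ normalized to total mass one.

To define $Q''$, apply (12) on a slowly increasing finite set of rational $s$ and take running maxima. This gives an $\mathcal E_n$-measurable nondecreasing path $\hat V_n$ with $\hat V_n(s)-V_n(s)\to0$ in probability at every rational $s$. Let $Q''$ be the mixture of the laws with hazards $\lambda_j^++\varepsilon z'$, where $z'=\vartheta'+\Xi'\circ\hat V_n$. Here $\vartheta'$ is a fresh uniform variable and $\Xi'$ a fresh copy of $\Xi$. Integration over them is denoted by $\mathbb E'$.

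Let $\Phi'_n$ and $\Phi_n''$ be the log-likelihood ratios of the true block law to $Q'$ and to $Q''$. Then

$$u_j\le\log2+\mathbb E\min(\Phi_n',\Phi_n'').\tag{14}$$

For the majorant $h'=\lambda_j+\varepsilon+\zeta'$ of the true hazard,

$$\Phi_n'\le\log\frac1{\pi(\zeta')}+\log\frac{\mathrm dP_h^{y_n}}{\mathrm dP_{h'}^{y_n}}.$$

Given $h$, the last term is a martingale integral plus a nonnegative compensator. The variance of the former and the size of the latter are both at most $n\,h(a)^{-1}\int(h'-h)^2$. Now $h'-h\le\varepsilon+\zeta'-\zeta$, and $\zeta$ is independent of $h(a)$. Lemma 1 and (8) therefore give

$$\mathbb E\{(\Phi_n')^+\}^2\le C_{a,L}\tag{15}$$

uniformly in $n$ and $j$. In particular, the $u_j$ are uniformly bounded.

*Step 3: passing to the limit.* Let $\mathcal L_n(z')$ be the likelihood ratio of the hazard indexed by $z'$ to the true hazard, so that $e^{-\Phi_n''}=\mathbb E'\mathcal L_n(z')$. For $K>0$ put $M_{n,K}=\mathbb E'[\mathcal L_n(z')\wedge K]$.

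The average of $\mathcal L_n(z')\wedge K$ over $i$ independent draws of $(\vartheta',\Xi')$ is within $K/\sqrt i$ of $M_{n,K}$ in $L^2$. This average converges in law by Lemma 3, since $\Xi'$ is almost surely continuous at $V(s)$ for every rational $s$. Hence $M_{n,K}$ converges in law to the corresponding quantity $M_K$ in the Gaussian experiment with drift $\sqrt q(\vartheta+Z)$. In that experiment $q$, $\vartheta$ and $(V,Z)$ are independent, and $\vartheta$ is uniform.

For $r>0$,

$$\min(\Phi_n',\Phi_n'')\le\min(-\log M_{n,K},r)+(\Phi_n'-r)^+.$$

The first term on the right is a bounded continuous function of $M_{n,K}\in[0,K]$. The second has mean at most $C_{a,L}/r$ by (15). Letting $n$, $K$ and $r$ tend to infinity in this order, we obtain

$$\limsup_n\mathbb E\min(\Phi_n',\Phi_n'')\le\mathbb E[-\log M_\infty]=I(\vartheta,Z;O\mid V,q).$$

By the chain rule and the independence of $\vartheta$, this is at most

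$$I(\vartheta;O\mid Z,V,q)+I(Z;O\mid\vartheta,V,q)\le\tfrac12\,\mathbb E\log(1+qL)+g^\circ L\,\mathbb E\,q^\kappa.$$

Insert this in (14) and (13), and use the reverse Fatou lemma in $t$. Since $q\le1/h(a)$,

$$\limsup_n\delta\,I_n(\mathcal E_n)\le C\sqrt a+C_a\frac{\log(2L)}L+g^\circ\int_0^T\mathbb E\,q(t)^\kappa\,\mathrm dt.$$

Letting $L\to\infty$ and then $a\to0$ matches the lower bound.

For $I_n$, omit the conditioning on $\tau$, $\mathcal E_n$ and $V$ throughout, and replace $\hat V_n$ by a fresh copy of $V$ that is integrated out in $Q''$. The same argument then gives $g$ in place of $g^\circ$. □

We now pass from information to risk. By the chain rule, $R_k(\mathcal E)=I_{k+1}(\mathcal E)-I_k(\mathcal E)$, and this is nonincreasing in $k$ by (4). Hence

$$\frac{I_{\lfloor xn\rfloor}(\mathcal E_n)-I_n(\mathcal E_n)}{\lfloor xn\rfloor-n}$$

is a lower bound for $R_n(\mathcal E_n)$ when $x>1$ and an upper bound when $x<1$. Letting $n\to\infty$ and then $x\to1$, we find that for any constant $c>0$,

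$$I_{\lfloor xn\rfloor}(\mathcal E_n)\sim c\,(xn)^\kappa\ \text{ for all }x>0\quad\Longrightarrow\quad R_n(\mathcal E_n)\sim\kappa c\,n^{\kappa-1}.\tag{16}$$

Theorem 1 follows from Proposition 3, applied with no side information and with $\mathcal E_n=\tau$. □

#### A.2.3 Proof of Proposition 2

*Upper bounds.* Use the code of Lemma 1 for $Z$, with $\varepsilon=\delta=1$. Large jumps occur at rate $1/\Gamma(1-\gamma)\le1$, and their logarithms are exponential with mean $1/\gamma$. Also $\mathbb EU_j^2$ stays bounded as $\gamma\to0$. Thus (9) and (10) give $g\le3/\gamma+O(\log(1/\gamma))$.

Every jump of $Z$ occurs at a jump time of $V$. When $V$ is known, we can therefore specify the time of a large jump exactly, by the rank $r$ in size of the corresponding jump of $V$ within its cell. Give the pair $(p,r)$ a weight proportional to $p^{-1}(\log p)^{-2}r^{-2}$. By (7), the Mecke formula and Jensen's inequality, the mean of $\sum\log r$ over one cell is at most

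$$\int_0^\infty\min(1,2v)\log(1+v^{-\sigma_0})\,\sigma_0v^{-1-\sigma_0}\,\mathrm dv=O(1).$$

Hence $g^\circ\le1/\gamma+O(\log(1/\gamma))$.

*Lower bounds.* Fix a real $L>0$. Let $x=Z(L)$, and let $s$ be the time of the largest jump in $[0,L]$. Then $s$ is uniform and independent of $x$. Let $\Omega$ be the event that some jump in $(0,L-\gamma)$ exceeds $\gamma^{-2}$ and that all other jumps in $[0,L]$ sum to at most 1. The Laplace transform shows that $\mathbb P(Z(L)\le1)\to e^{-L}$. The Mecke formula then gives

$$\gamma\,\mathbb E[\log x;\Omega]\to Le^{-L}.$$

Put $\hat x=\{O(L)-O(L-\gamma)\}/\gamma$, and let $\hat s$ minimize $O(r)-\hat xr/2$ over $[0,L]$. Given $Z$, and uniformly on $\Omega$, we have $\hat x-x=O_P(\gamma^{-1/2})$. When $|\hat x-x|\le1/\gamma$ and $\gamma$ is small, $Z-\hat x/2$ is below $-x/4$ before $s$ and above $x/4$ after it. This forces $|W(\hat s)-W(s)|\ge x|\hat s-s|/4$, so $\hat s-s=O_P(x^{-2})$ by Brownian scaling. Therefore the events

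$$E_1=\{\hat x\ge2/\gamma,\ |x-\hat x|\le1/\gamma\},\qquad E_2=\{|s-\hat s|\le1/(\gamma\hat x^2)\}$$

have conditional probability tending to one, uniformly on $\Omega$.

By Kanter's representation [14], a positive $\alpha$-stable variable is the product of an exponential variable raised to the power $-(1-\alpha)/\alpha$ and an independent factor. Its logarithm thus has density at most $\alpha/(1-\alpha)$. If $(x,s)$ is replaced by a copy independent of $O$, it follows that $1+\hat x^3\mathbb 1_{E_1\cap E_2}$ has mean at most $C_L\gamma^{-2}$. The Donsker–Varadhan inequality gives

$$G(L)\ge\mathbb E\log(1+\hat x^3\mathbb 1_{E_1\cap E_2})-\log(C_L\gamma^{-2})\ge\frac{3Le^{-L}+o(1)}\gamma.$$

Given $V$, the variable $x$ is a multiple of a $\sigma$-stable variable, so $\log x$ again has bounded density. The conditional version of the same argument, with $1+\hat x\mathbb 1_{E_1}$, gives $\gamma G^\circ(L)\ge Le^{-L}+o(1)$. Since $g\ge G(L)/L$ and $g^\circ\ge G^\circ(L)/L$, letting $L\to0$ completes the proof. □

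### A.3 Proofs of Section 4

The hypotheses of Theorem 2 are unchanged when $n$ is replaced by $\lfloor xn\rfloor$ and the design is kept fixed. By (16) and Proposition 3, it suffices to prove two facts about the external data $\mathcal E$. Under (i), $I_n-I_n(\mathcal E)=o(n^\kappa)$. Under (ii), $\mathcal E$ resolves the root.

#### A.3.1 Proof of Theorem 2(i)

Fix $a\in(0,T)$ and write $\tau^a=\tau|_{[0,a]}$.

**Lemma 4.** *For every design,*

$$I(\tau;\mathcal E\mid\tau^a)\le C_a\Big(1+\min\Big\{N^{\kappa/\theta},\Big(\sum_\ell m_\ell^{\sigma/2}\Big)^{2\kappa/\sigma}\Big\}\Big).$$

*Proof.* The family $\boldsymbol\xi=(\xi_\ell)_{\ell\ge2}$ is independent of $\tau$, so $I(\tau;\mathcal E\mid\tau^a)\le I(\tau;\mathcal E\mid\tau^a,\boldsymbol\xi)$. We bound the right side by (4)–(6) in two ways. In this proof, $\varepsilon$ and $\delta$ are the parameters of Lemma 1.

First, note that $\kappa/\theta=\sigma_0/(1+\sigma_0)$. Apply Lemma 1 to $\tau$ with $k=\lceil N^{\kappa/\theta}\rceil$, $\delta=T/k$ and $\varepsilon=\delta^{1/\sigma_0}$. The hazards $h'_\ell=\xi_\ell\circ\tau'$ dominate $h_\ell$, and

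$$\mathbb E\int_0^T(h_\ell'-h_\ell)=\psi'(0)\,\mathbb E\int_0^T(\tau'-\tau)\le C\varepsilon.$$

The information is thus at most $Ck+CNk^{-1/\sigma_0}\le Ck$.

For the second bound we encode all the groups at once, through a weighted sum. Put $w_\ell=\{m_\ell/h_\ell(a)\}^{1/2}$ and $\Sigma=\sum_\ell w_\ell^\sigma$, and define

$$F(v)=\sum_\ell w_\ell\{\xi_\ell(\tau(a)+v)-h_\ell(a)\},\qquad\zeta(s)=F(\tau(a+s)-\tau(a)).$$

Given the weights, $\zeta$ is a driftless subordinator with exponent

$$\psi_0\Big(\sum_\ell\psi(w_\ell u)\Big)\le C\,\Sigma^{\sigma_0}u^\gamma.$$

Apply Lemma 1 conditionally, with $\delta=\Sigma^{-2\kappa/\sigma}$, $\varepsilon=\delta^{-1/2}$ and $k=\lceil T/\delta\rceil$. These choices give $\Sigma^{\sigma_0}\delta\varepsilon^{-\gamma}=1$. Set $h'_\ell=h_\ell$ on $[0,a]$ and

$$h_\ell'(a+s)=\sup\{\xi_\ell(\tau(a)+v):v\ge0,\ F(v)\le\zeta'(s)\}.$$

These hazards are functions of $(\tau^a,\boldsymbol\xi,\zeta')$, and $h_\ell'\ge h_\ell$. Because all the $\xi_\ell$ are nondecreasing, the supremum commutes with their weighted sum. Hence $\sum_\ell w_\ell(h_\ell'-h_\ell)\le\zeta'(s)-\zeta(s)$ at time $a+s$, and at that time

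$$\sum_\ell m_\ell\frac{(h_\ell'-h_\ell)^2}{h_\ell}\le\sum_\ell w_\ell^2(h_\ell'-h_\ell)^2\le\{\zeta'(s)-\zeta(s)\}^2.$$

The weights are functions of $(\tau^a,\boldsymbol\xi)$. So the conditional entropy of $\zeta'$ and the expected divergence are both at most $C\,\mathbb Ek$. Since $2\kappa/\sigma<1$, Jensen's inequality gives $\mathbb Ek\le1+T(\mathbb E\Sigma)^{2\kappa/\sigma}$. Finally, $\mathbb E\Sigma\le C_a\sum_\ell m_\ell^{\sigma/2}$ by (8). □

Split the external groups into two sets, according to which term attains the minimum in Theorem 2(i). The two sets of data are independent given $\tau$, so their joint information about $\tau$ is at most the sum of their separate informations. Applying Lemma 4 to each set gives $I(\tau;\mathcal E\mid\tau^a)=o(n^\kappa)$. By the chain rule and data processing,

$$0\le I_n-I_n(\mathcal E)=I(\mathcal N_T;\mathcal E)\le I(\mathcal N_T;\tau^a)+I(\tau;\mathcal E\mid\tau^a).$$

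To bound the first term, let $\zeta=h(a+\cdot)-h(a)$, which is independent of $\tau^a$. Then

$$I(\mathcal N_T;\tau^a)\le I(\mathcal N_T;h\mid\zeta)\le I(\mathcal N_a;h)+I(\mathcal N_T;h\mid\mathcal N_a,\zeta).$$

The last term is $O(\log n)$, by (4)–(6) with the majorant $\lceil nh(a)\rceil/n+\zeta$. Lemma 2 now gives

$$\limsup_n n^{-\kappa}\{I_n-I_n(\mathcal E)\}\le C\sqrt a.$$

Letting $a\to0$ proves (i). □

#### A.3.2 Proof of Theorem 2(ii)

We return to the scales (11) and construct the estimator in (12). It counts the groups whose hazard rises visibly across the interval

$$A=(u,v]=(t_n,t_n+s\delta].$$

*Thresholds.* Discarding patients if necessary, assume $m_\ell\le n$. For a sequence $\omega\to\infty$, put

$$x_\ell=\frac{\omega}{(m_\ell\delta)^{1/2}},\qquad\beta_\ell=\frac{Jb\,x_\ell^{-\sigma}}{\Gamma(1-\sigma)}=\frac{\omega^{-\sigma}(m_\ell/n)^{\sigma/2}}{\Gamma(1-\sigma)}.$$

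Then $\max_\ell\beta_\ell\to0$. By hypothesis, $\omega$ can be chosen to grow so slowly that $\max_\ell x_\ell\to0$ and $\sum_\ell\beta_\ell\to\infty$.

We shall use the estimate

$$\mathbb P(\xi_\ell(w)>x)\sim\frac{wb\,x^{-\sigma}}{\Gamma(1-\sigma)}\qquad\text{as }x\to0\text{ and }wx^{-\sigma}\to0.\tag{17}$$

Indeed, the Laplace transform at $r$ of $z\mapsto\mathbb P(\xi_\ell(w)>xz)$ equals $(1-e^{-w\psi(r/x)})/r\sim wb\,x^{-\sigma}r^{\sigma-1}$. The continuity theorem for Laplace transforms and monotonicity in $z$ yield (17).

*A multiscale test.* Let $r_k=2^k\delta/\omega$ for $0\le k\le K$, where $K$ is the largest integer with $r_K\le\sqrt\delta$. Put $A_k=(u-r_k,v+r_k]$. For large $n$, all these intervals lie in $(0,T']$, where $T'=(t+T)/2$. Let $Y_\ell(\cdot)$ count the survivors in group $\ell$, and define

$$D_{\ell k}=\frac1{r_k}\log\frac{Y_\ell(v)}{Y_\ell(v+r_k)}-\frac1{r_k}\log\frac{Y_\ell(u-r_k)}{Y_\ell(u)}.$$

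This estimates $\bar D_{\ell k}$, the average of $h_\ell$ over $(v,v+r_k]$ minus its average over $(u-r_k,u]$. Since $h_\ell$ is nondecreasing,

$$\tilde\mu_\ell(A)\le\bar D_{\ell k}\le\tilde\mu_\ell(A_k).\tag{18}$$

Fix $M>0$, put $\lambda=\frac12e^{-T(M+1)}$, and set

$$\chi_\ell=\mathbb 1\Big\{Y_\ell(T)\ge\lambda m_\ell,\ \min_{k\le K}D_{\ell k}>x_\ell\Big\},\qquad\hat v_n=\frac{\sum_\ell\chi_\ell}{\sum_\ell\beta_\ell}.$$

We claim that for each $\eta\in(0,\frac12)$ there is $c>0$ such that, for large $n$, all $\ell$ and $k$, and every realization of $h_\ell$,

$$\mathbb P\big(Y_\ell(T)\ge\lambda m_\ell,\ |D_{\ell k}-\bar D_{\ell k}|>\eta x_\ell\mid h_\ell\big)\le4e^{-c2^k\omega}.\tag{19}$$

Note that $m_\ell x_\ell^2r_k=2^k\omega\le m_\ell$. If the survival probability of group $\ell$ at $T$ is below $\lambda/2$, then (19) follows from Hoeffding's inequality. Otherwise, monotonicity bounds $h_\ell$ on $[0,T']$ by $\log(2/\lambda)/(T-T')$. In either window, given $y\ge\lambda m_\ell$ patients at risk at its start, the number of deaths is binomial with success probability at most $Cr_k$. By Bernstein's inequality, the observed proportion deviates by more than $\eta x_\ell r_k/4$ with probability at most $2\exp(-cm_\ell x_\ell^2r_k)$. Since $p\mapsto-\log(1-p)$ is 2-Lipschitz on $[0,\frac12]$, (19) follows.

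*The conditional mean.* Write $v_n=\tilde\mu_0(A)/J$, which is tight. All $o_P(1)$ terms below are uniform in $\ell$.

For an upper bound, consider the last $k$, if any, for which $\tilde\mu_\ell(A_k)\le(1-\eta)x_\ell$. By (18), (19) and (7),

$$\frac{\mathbb E[\chi_\ell\mid\tau]}{\beta_\ell}\le\frac{\mathbb P(\tilde\mu_\ell(A_0)>(1-\eta)x_\ell\mid\tau)}{\beta_\ell}+C\sum_{k<K}e^{-c2^k\omega}\frac{\tilde\mu_0(A_{k+1})}J+\frac{4e^{-c2^K\omega}}{\beta_\ell}.$$

Since $r_0/\delta\to0$, we have $\tilde\mu_0(A_0)/J=v_n+o_P(1)$. By (17), the first term is $(1-\eta)^{-\sigma}v_n+o_P(1)$.

By (7), $\mathbb E\{\tilde\mu_0(A_{k+1})/J\}^{\sigma_0/2}\le C2^{k/2}$. The moment of order $\sigma_0/2$ of the second term is therefore at most $C\sum_k2^{k/2}e^{-c2^k\omega}$, which tends to zero. The third term tends to zero because $2^K\omega\ge\delta^{-1/2}$ and $\beta_\ell\ge J$ for large $n$. Thus

$$\mathbb E[\chi_\ell\mid\tau]/\beta_\ell\le(1-\eta)^{-\sigma}v_n+o_P(1).\tag{20}$$

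For a lower bound, consider the events

$$\{(1+\eta)x_\ell<\tilde\mu_\ell(A)\le1\}\qquad\text{and}\qquad\{\tilde\mu_\ell((0,T]\setminus A)\le M\},$$

which are independent given $\tau$. By (17) and (7), the first has conditional probability $\beta_\ell\{(1+\eta)^{-\sigma}v_n+o_P(1)\}$. By Markov's inequality, the second has conditional probability at least $1-\psi'(0)\tau(T)/M$.

On their intersection, the survival probability at $T$ is at least $2\lambda$. Hoeffding's inequality, (18) and (19) then show that $\chi_\ell=1$ with conditional probability tending to one uniformly. Therefore

$$\mathbb E[\chi_\ell\mid\tau]/\beta_\ell\ge(1+\eta)^{-\sigma}\{1-\psi'(0)\tau(T)/M\}\,v_n-o_P(1).\tag{21}$$

*Conclusion.* The $\chi_\ell$ are independent given $\tau$, so

$$\mathrm{Var}(\hat v_n\mid\tau)\le\frac{\mathbb E[\hat v_n\mid\tau]}{\sum_\ell\beta_\ell}=o_P(1).$$

Since $\eta$ is arbitrary, (20) and (21) give

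$$|\hat v_n-v_n|\le\psi'(0)\,\tau(T)\,v_n/M+o_P(1)$$

for every fixed $M$. Letting $M=M_n\to\infty$ sufficiently slowly proves (12). □

#### A.3.3 Proof of Corollary 1

The first assertion follows from Theorem 2(i). For the second, let $\omega=\min(N/n^\theta,\log n)^{1/2}$, and take $\lfloor\omega n^{\theta-\kappa}\rfloor$ groups of size $\lfloor\omega n^\kappa\rfloor$. Their total is at most $N$. Since $\theta-\kappa=(1-\kappa)\sigma/2$,

$$\sum_\ell(m_\ell/n)^{\sigma/2}\sim\omega^{1+\sigma/2}\to\infty,$$

so Theorem 2(ii) applies. The last assertion follows from Theorem 1, because $R_{n+N}\sim R_n$ when $N=o(n)$. □
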